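\documentclass{amsart}
\usepackage{amssymb,bm,mathrsfs,bbold}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbb 1}
\newcommand{\R}{\mathbb R}
\newcommand{\tria}{{\mathcal T}}
\newcommand{\bbT}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ss}{\mathscr S}
\newcommand{\Lis}{\mathcal L\mathrm{is}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title[Preconditioning with the lumped mass matrix]{Operator preconditioning with the lumped mass matrix: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stevenson and van Veneti\"e showed that elliptic operators of orders $\pm2s$, $s\in[0,1]$, discretized by the same continuous finite (or boundary) elements on conforming shape regular partitions, precondition each other uniformly after scaling with the lumped mass matrix. We give a short proof that uses no dual basis, auxiliary space or Fortin projector. It assumes a lower bound on the moduli of the lumped masses, which on a domain just says that the lumped mass matrix is nonsingular.
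\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short proof of the theorem of Stevenson and van Veneti\"e \cite{SvV22} on operator preconditioning with a single trial space. For the general technique, see \cite{SW98,Hip06}.

Let $s\in[0,1]$, and let $\Ss_\tria$ be the space of continuous piecewise polynomials of fixed degree $\ell$ on a conforming, uniformly shape regular simplicial partition $\tria$ of a domain $\Omega$. Local refinement is allowed. With $\{\phi_\nu\}$ the nodal basis, the \emph{lumped mass} pairing is
\[
 (D_\tria u)(v):=\sum_\nu m_\nu\,u(\nu)v(\nu),\qquad m_\nu:=\int_\Omega\phi_\nu .
\]
The theorem \cite[Cor.~2.4]{SvV22} states that, provided no $m_\nu$ vanishes,
\begin{equation}\label{eq:main}
 \sup_{0\ne v\in\Ss_\tria}\frac{(D_\tria u)(v)}{\|v\|_{H^s(\Omega)}}\eqsim\|u\|_{H^{-s}(\Omega)}\qquad(u\in\Ss_\tria),
\end{equation}
uniformly in $\tria$. Consequently, stiffness matrices of opposite orders precondition each other after a diagonal scaling.

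The proviso is ours, and it cannot be dropped: for quadratics on triangles the vertex masses are zero. The proof in \cite{SvV22} takes the stronger property $m_\nu\eqsim\|\phi_\nu\|^2_{L_2(\Omega)}$ as given. (All references to that paper are to its arXiv version.) We allow masses of either sign. We also treat both manifold versions of the theorem, assuming $|m_\nu|\gtrsim|\supp\phi_\nu|$.

The proof in \cite{SvV22} starts from bubble functions that are biorthogonal to the nodal basis, taken from \cite{SvV20}. From these it builds a dual basis that is a partition of unity. It then bounds a Fortin projector onto the span of the dual basis, a bijection between the two spaces, and the inverse of that bijection.

For $\ell=s=1$ and homogeneous Dirichlet conditions, a more direct proof was given by Osborne and Smears \cite[Lemma~4.1]{OS23}. They obtain `$\gtrsim$' in \eqref{eq:main} from a quasi-interpolator, and we use the same argument. For `$\lesssim$' they combine a mesh-weighted approximation estimate, a mesh-weighted inverse inequality in $H^{-1}$, and a localization of the $H^{-1}$-norm. Fractional inverse inequalities of this kind are the subject of \cite{DFG04}.

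Our proof of `$\lesssim$' needs none of these tools. The idea is to fix $u$ first. It is then enough to find $w$ with $\langle u,w\rangle_{L_2(\Omega)}=(D_\tria u)(v)$ and $\|w\|_{H^s(\Omega)}\lesssim\|v\|_{H^s(\Omega)}$ \emph{for this one $u$}. That takes one scalar equation per element, which we solve by adding to $v$ a multiple of $u$ times the element bubble. Testing a polynomial against itself times a bubble is Verf\"urth's device from a posteriori error analysis \cite{Ver13}. Bubble corrections of $v$ also occur in \cite{SvV22}, but there they serve all $u$ at once, and this is what calls for biorthogonality. Here the whole proof consists of two explicit operators and one classical lemma.

\subsection{Notation}
The constants hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ depend only on the dimension $d$, the degree $\ell$, the shape regularity (for $d=1$, the $K$-mesh constant), the constant in \eqref{eq:mass} below, and, for a manifold, its parametrization. We write $\langle\cdot,\cdot\rangle_\omega$ and $\|\cdot\|_\omega$ for the scalar product and the norm of $L_2(\omega)$, and omit $\omega$ when it is the whole domain or manifold. The set of boundedly invertible linear maps $\mathscr Y\to\mathscr Z$ is $\Lis(\mathscr Y,\mathscr Z)$. A family of such maps is \emph{uniform} if their norms and those of their inverses have a common bound.

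\section{Stability of $D_\tria$ in the domain case}\label{sec:domain}

Let $\Omega\subset\R^d$ be a bounded Lipschitz polytope. For $s\in[0,1]$, let $H^s(\Omega):=[L_2(\Omega),H^1(\Omega)]_{s,2}$, read as $L_2(\Omega)$ and $H^1(\Omega)$ at the endpoints, and let $H^{-s}(\Omega)$ be its dual with pivot space $L_2(\Omega)$.

Let $\bbT$ be a family of conforming, uniformly shape regular partitions of $\Omega$ into $d$-simplices. Elements that touch then have comparable sizes. For $d=1$ this `$K$-mesh property' is an assumption. Given $\ell\ge1$ and $\tria\in\bbT$, put
\[
 \Ss_\tria:=\{u\in H^1(\Omega):u|_T\in\cP_\ell(T)\ (T\in\tria)\},\qquad
 \Ss_{\tria,r}:=(\Ss_\tria,\|\cdot\|_{H^r(\Omega)}).
\]
Let $\{\phi_\nu:\nu\in N_\tria\}$ be the Lagrange basis and $N_T$ the set of nodes in $\overline T$. The coefficients of a function $p$ in $\Ss_\tria$ or $\cP_\ell(T)$ are denoted by $p_\nu$. We set $h_T:=|T|^{1/d}$ and $\omega_T:=\bigcup_{\nu\in N_T}\supp\phi_\nu$. The patches $\omega_T$ have uniformly bounded overlap. Finally, $b$ is the function that on each $T$ equals the product of the $d+1$ barycentric coordinates. It satisfies $0\le b\le1$ and vanishes on all element boundaries.

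We use three textbook estimates, see e.g.\ \cite{SZ90,Ver13}:
\begin{align}
 \|p\|_T^2&\eqsim|T|\sum_{\nu\in N_T}p_\nu^2\eqsim\langle p,bp\rangle_T&&(p\in\cP_\ell(T)),\label{eq:scaling}\\
 |p|_{H^1(T)}&\lesssim h_T^{-1}\|p\|_T&&(p\in\cP_{\ell+d+1}(T)),\label{eq:inverse}\\
 \|z-\bar z\|_{\omega_T}&\lesssim h_T|z|_{H^1(\omega_T)}&&(z\in H^1(\Omega)),\label{eq:poincare}
\end{align}
where $\bar z$ is the mean of $z$ over $\omega_T$. The first two express the equivalence of norms on polynomials over a reference simplex. The third is Poincar\'e's inequality.

\subsection{Operator preconditioning}
Suppose that
\[
 A_\tria\in\Lis(\Ss_{\tria,-s},(\Ss_{\tria,-s})'),\quad
 B_\tria\in\Lis(\Ss_{\tria,s},(\Ss_{\tria,s})'),\quad
 D_\tria\in\Lis(\Ss_{\tria,-s},(\Ss_{\tria,s})')
\]
are uniform in $\tria\in\bbT$. By composition \cite{Hip06}, so are
\begin{equation}\label{eq:prec}
\begin{aligned}
 D_\tria^{-1}B_\tria(D_\tria')^{-1}A_\tria&\in\Lis(\Ss_{\tria,-s},\Ss_{\tria,-s}),\\
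 (D_\tria')^{-1}A_\tria D_\tria^{-1}B_\tria&\in\Lis(\Ss_{\tria,s},\Ss_{\tria,s}).
\end{aligned}
\end{equation}
The first two families are given, so the task is to verify the property of $D_\tria$.

\subsection{The lumped masses}\label{sec:masses}
We take
\begin{equation}\label{eq:D}
 (D_\tria u)(v):=\sum_{\nu\in N_\tria}m_\nu u_\nu v_\nu,\qquad m_\nu:=\langle\1,\phi_\nu\rangle,
\end{equation}
with matrix $\bm D_\tria=\diag\{m_\nu:\nu\in N_\tria\}$, and consider the condition
\begin{equation}\label{eq:mass}
 |m_\nu|\gtrsim|\supp\phi_\nu|\qquad(\nu\in N_\tria,\ \tria\in\bbT).
\end{equation}

This condition is \emph{equivalent to the nonsingularity of} $\bm D_\tria$. Indeed, up to ordering, a node $\nu$ has the same barycentric coordinates in all elements containing it. Hence $\phi_\nu$ has the same mean $w_\nu$ on each of them, and $m_\nu=w_\nu|\supp\phi_\nu|$. The $w_\nu$ are the Newton--Cotes weights, which form a finite set depending only on $d$ and $\ell$.

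For $\ell=1$ the weights equal $\frac1{d+1}$, and for $(d,\ell)=(2,3)$ they are $\frac1{30}$, $\frac3{40}$ and $\frac9{20}$. For $\ell=2$, a vertex function $\lambda(2\lambda-1)$, with $\lambda$ a barycentric coordinate, has mean $\frac{2-d}{(d+1)(d+2)}$. This is zero for $d=2$ and negative for $d\ge3$.

\subsection{Proving uniform stability}\label{sec:proof}
The following lemma is the usual stability argument for quasi-interpolators, going back to \cite{Cle75} and also used in \cite{SvV22}.

\begin{lemma}\label{lem}
Let $R$ be a linear map from $L_2(\Omega)$ into the continuous piecewise polynomials of degree at most $\ell+d+1$. If $R\1$ is constant and $\|Rz\|_T\lesssim\|z\|_{\omega_T}$ for all $T\in\tria$ and $z\in L_2(\Omega)$, then $\|Rz\|_{H^s(\Omega)}\lesssim\|z\|_{H^s(\Omega)}$.
\end{lemma}

\begin{proof}
For $z\in H^1(\Omega)$, \eqref{eq:inverse} and \eqref{eq:poincare} give
\[
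 |Rz|_{H^1(T)}=|R(z-\bar z)|_{H^1(T)}\lesssim h_T^{-1}\|z-\bar z\|_{\omega_T}\lesssim|z|_{H^1(\omega_T)}.
\]
Summing the squares of this bound and of the assumed one over $T$ settles $s\in\{0,1\}$. The other cases follow by interpolation.
\end{proof}

For the lower bound we apply the lemma to a weighted Cl\'ement operator. For $\ell=1$ this operator is known from \cite{Car99,BPV00}. In \cite{SvV22} the same formula describes the inverse of the bijection.

\begin{theorem}\label{thm:lower}
If \eqref{eq:mass} holds, then $\|u\|_{H^{-s}(\Omega)}\lesssim\|D_\tria u\|_{(\Ss_{\tria,s})'}$ for all $u\in\Ss_\tria$.
\end{theorem}

\begin{proof}
Define
\[
 \Pi z:=\sum_{\nu\in N_\tria}\frac{\langle z,\phi_\nu\rangle}{m_\nu}\,\phi_\nu .
\]
Then $\Pi\1=\1$, and by \eqref{eq:scaling} and \eqref{eq:mass},
\[
 \|\Pi z\|_T\le\sum_{\nu\in N_T}\frac{\|\phi_\nu\|^2}{|m_\nu|}\,\|z\|_{\omega_T}\lesssim\|z\|_{\omega_T}.
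\]
So Lemma~\ref{lem} applies, and for all $z\in H^s(\Omega)$,
\[
 |\langle u,z\rangle|=|(D_\tria u)(\Pi z)|\lesssim\|D_\tria u\|_{(\Ss_{\tria,s})'}\|z\|_{H^s(\Omega)}.\qedhere
\]
\end{proof}

For the upper bound we apply the lemma to an operator that depends on $u$.

\begin{theorem}\label{thm:upper}
For all $u,v\in\Ss_\tria$, it holds that $|(D_\tria u)(v)|\lesssim\|u\|_{H^{-s}(\Omega)}\|v\|_{H^s(\Omega)}$.
\end{theorem}

\begin{proof}
Fix $u$. On each $T$, represent the lumping error by $g|_T\in\cP_\ell(T)$:
\begin{equation}\label{eq:g}
 \langle g,q\rangle_T=\sum_{\nu\in N_T}u_\nu\langle q_\nu\1-q,\phi_\nu\rangle_T\qquad(q\in\cP_\ell(T)).
\end{equation}
Taking $q=v|_T$ and summing over $T$ gives $(D_\tria u)(v)=\langle u,v\rangle+\langle g,v\rangle$. Taking $q=\1$ gives $\langle g,\1\rangle_T=0$. Taking $q=g|_T$ and using \eqref{eq:scaling} gives $\|g\|_T\lesssim\|u\|_T$.

For $z\in L_2(\Omega)$, define
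\[
 (Kz)|_T:=\frac{\langle g,z\rangle_T}{\langle u,bu\rangle_T}\,bu,
\]
read as zero if $u|_T=0$, in which case also $g|_T=0$. The factor $b$ makes $Kz$ continuous. Moreover $K\1=0$, and $\|Kz\|_T\lesssim\|z\|_T$ by \eqref{eq:scaling}, with a constant independent of $u$. So Lemma~\ref{lem} applies. Since $\langle u,Kv\rangle=\langle g,v\rangle$ by construction,
\[
 |(D_\tria u)(v)|=|\langle u,v+Kv\rangle|\lesssim\|u\|_{H^{-s}(\Omega)}\|v\|_{H^s(\Omega)}.\qedhere
\]
\end{proof}

The two theorems together are \eqref{eq:main}. As $\Ss_\tria$ and its dual have the same finite dimension, we arrive at the result of \cite{SvV22}.

\begin{corollary}\label{cor}
If the lumped mass matrices are nonsingular, then $D_\tria\in\Lis(\Ss_{\tria,-s},(\Ss_{\tria,s})')$ uniformly in $\tria\in\bbT$ and $s\in[0,1]$.
\end{corollary}

\begin{remark}\label{rem:bernstein}
Of the basis, the proofs use only that it sums to $\1$, that on each element its nonzero members are the affine image of a fixed basis of $\cP_\ell$, and \eqref{eq:mass}. So they also apply to the Bernstein basis, for which $m_\nu=\binom{\ell+d}{d}^{-1}|\supp\phi_\nu|$. With that basis, \eqref{eq:D} gives a uniform diagonal $D_\tria$ for \emph{every} $d$ and $\ell$. A dual basis for the Bernstein basis, not needed here, is constructed in \cite{DST23}.
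\end{remark}

\begin{remark}
Homogeneous Dirichlet conditions on a union $\gamma\subset\partial\Omega$ of closed element faces are covered as well. Replace $H^1(\Omega)$ by $H^1_{0,\gamma}(\Omega)$ in the definitions of the spaces. The proof of Theorem~\ref{thm:upper} is unchanged, because $Kz$ vanishes on $\partial\Omega$. In $\Pi$, sum over $\nu\notin\gamma$ only. Then still $\Pi\1=\1$ on each $T$ that does not touch $\gamma$. Every other $T$ has a face from $\gamma$ in its patch, so Friedrichs' inequality allows us to replace $\bar z$ by $0$ in the proof of Lemma~\ref{lem}.
\end{remark}

\subsubsection{Implementation}
Let $\bm A_\tria$ and $\bm B_\tria$ be the matrices of $A_\tria$ and $B_\tria$ in the basis $\{\phi_\nu\}$. The operators in \eqref{eq:prec} are represented by
\[
 \bm D_\tria^{-1}\bm B_\tria\bm D_\tria^{-1}\bm A_\tria\quad\text{and}\quad
 \bm D_\tria^{-1}\bm A_\tria\bm D_\tria^{-1}\bm B_\tria .
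\]
A spectral radius is bounded by any operator norm, so under the assumption of Corollary~\ref{cor} these matrices have uniformly bounded spectral condition numbers. They are the matrices of \cite{SvV22}, where numerical results can be found.

\section{Manifold case}

We adopt the setting of \cite[Sect.~3]{SvV22}. Thus $\Gamma$ is a compact $d$-dimensional Lipschitz manifold without boundary, made up of finitely many pieces $\chi_i(\Omega_i)$, where $\Omega_i$ is a polytope and $\chi_i$ is smooth and regular on $\overline\Omega_i$. We write $\chi$ for these maps together and $|\partial\chi|$ for the Jacobian. Each $\tria\in\bbT$ is a conforming partition of $\Gamma$ into panels $T$, whose preimages $\chi^{-1}(T)$ are uniformly shape regular simplices (with the $K$-mesh property if $d=1$).

The spaces $\cP_k(T)$ and the function $b$ are transported by $\chi$. The parametrizations are understood to match along the interfaces, so that $\Ss_\tria\subset H^1(\Gamma)$ has its canonical nodal basis. The spaces $H^{\pm s}(\Gamma)$ are defined as before.

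Estimates \eqref{eq:scaling} and \eqref{eq:inverse} carry over by a change of variables. So does \eqref{eq:poincare}: it follows from the Poincar\'e and trace inequalities on single panels, because $\omega_T$ consists of boundedly many panels of comparable size that are connected through faces.

Two choices of masses are considered in \cite{SvV22}. Both have the form $m_\nu=\langle\rho,\phi_\nu\rangle$, with
\begin{equation}\label{eq:rho}
 \rho=\1\qquad\text{or}\qquad
 (\rho\circ\chi)|_{\chi^{-1}(T)}=\frac{|T|}{|\chi^{-1}(T)|\,|\partial\chi|}\quad(T\in\tria).
\end{equation}
The second choice amounts to replacing the Jacobian by its elementwise mean. Since $|\partial\chi|$ is Lipschitz and bounded away from zero on each piece, in both cases $|\rho-1|\lesssim h_T$ on $T$.

\begin{theorem}\label{thm:manifold}
Let $\rho$ be as in \eqref{eq:rho}, and let the masses $m_\nu=\langle\rho,\phi_\nu\rangle$ satisfy \eqref{eq:mass}. Then $(D_\tria u)(v):=\sum_\nu m_\nu u_\nu v_\nu$ defines $D_\tria\in\Lis(\Ss_{\tria,-s},(\Ss_{\tria,s})')$, uniformly in $\tria\in\bbT$ and $s\in[0,1]$.
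\end{theorem}

\begin{proof}
For $\rho=\1$, Sect.~\ref{sec:proof} applies without change. For the other choice, note that in Lemma~\ref{lem} the constancy of $R\1$ can be relaxed to
\begin{equation}\label{eq:relaxed}
 |R\1|_{H^1(T)}\lesssim|T|^{1/2}\qquad(T\in\tria).
\end{equation}
Indeed, this only adds the term $|\bar z|\,|R\1|_{H^1(T)}\lesssim\|z\|_{\omega_T}$ to the bound for $|Rz|_{H^1(T)}$.

Define $\Pi$ and $K$ by the same formulas as before, with $q_\nu\rho$ in place of $q_\nu\1$ in \eqref{eq:g}. The local $L_2$-bounds and the identities $\langle u,z\rangle=(D_\tria u)(\Pi z)$ and $(D_\tria u)(v)=\langle u,v+Kv\rangle$ remain valid. Now $\Pi\rho=\1$ and $\langle g,\1\rangle_T=\langle u,\rho-\1\rangle_T$, so that
\[
 \|\Pi\1-\1\|_T+\|K\1\|_T\lesssim\|\rho-\1\|_{\omega_T}\lesssim h_T|T|^{1/2}.
\]
By \eqref{eq:inverse}, both operators satisfy \eqref{eq:relaxed}, and we conclude as before.
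\end{proof}

\begin{remark}
For the second choice in \eqref{eq:rho} we have $m_\nu=w_\nu|\supp\phi_\nu|$, so \eqref{eq:mass} again means that $\bm D_\tria$ is nonsingular. The same holds for the first choice if the $\chi_i$ are affine. In general the first choice gives $m_\nu=(w_\nu+\mathcal O(h_T))|\supp\phi_\nu|$ for $\nu\in N_T$, so that \eqref{eq:mass} holds if no $w_\nu$ vanishes and the partitions are fine enough. For $\ell=1$, and for the Bernstein basis of any degree, the basis functions are nonnegative and \eqref{eq:mass} holds for both choices without further conditions.
\end{remark}

\section{Conclusion}

Under condition \eqref{eq:mass}, which on a domain is necessary for $\bm D_\tria^{-1}$ to exist, the uniform stability of the lumped mass pairing follows from the two identities
\[
 \langle u,z\rangle=(D_\tria u)(\Pi z),\qquad (D_\tria u)(v)=\langle u,v+Kv\rangle .
\]
Both $\Pi$ and $K$ are explicit and local, and one elementary lemma bounds them in $H^s$ for all $s\in[0,1]$. Letting $K$ depend on $u$ is what removes the need for a biorthogonal basis.

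\begin{thebibliography}{DFG$^+$04}

\bibitem[BPV00]{BPV00}
J.~H. Bramble, J.~E. Pasciak, and P.~S. Vassilevski.
Computational scales of Sobolev norms with application to preconditioning.
\emph{Math. Comp.}, 69:463--480, 2000.

\bibitem[Car99]{Car99}
C.~Carstensen.
Quasi-interpolation and a posteriori error analysis in finite element methods.
\emph{M2AN Math. Model. Numer. Anal.}, 33:1187--1202, 1999.

\bibitem[Cl\'e75]{Cle75}
Ph.~Cl\'ement.
Approximation by finite element functions using local regularization.
\emph{RAIRO Anal. Num\'er.}, 9(R-2):77--84, 1975.

\bibitem[DFG$^+$04]{DFG04}
W.~Dahmen, B.~Faermann, I.~G. Graham, W.~Hackbusch, and S.~A. Sauter.
Inverse inequalities on non-quasi-uniform meshes and application to the mortar element method.
\emph{Math. Comp.}, 73:1107--1138, 2004.

\bibitem[DST23]{DST23}
L.~Diening, J.~Storn, and T.~Tscherpel.
Interpolation operator on negative Sobolev spaces.
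\emph{Math. Comp.}, 92, 2023. arXiv:2112.08515.

\bibitem[Hip06]{Hip06}
R.~Hiptmair.
Operator preconditioning.
\emph{Comput. Math. Appl.}, 52:699--706, 2006.

\bibitem[OS23]{OS23}
Y.~A.~P. Osborne and I.~Smears.
Finite element approximation of time-dependent mean field games with nondifferentiable Hamiltonians.
arXiv:2306.13174, 2023 (version of November 2024).

\bibitem[SvV20]{SvV20}
R.~Stevenson and R.~van Veneti\"e.
Uniform preconditioners for problems of negative order.
\emph{Math. Comp.}, 89:645--674, 2020.

\bibitem[SvV22]{SvV22}
R.~Stevenson and R.~van Veneti\"e.
Operator preconditioning: the simplest case.
\emph{Appl. Numer. Math.}, 172:292--299, 2022. arXiv:2102.11951.

\bibitem[SW98]{SW98}
O.~Steinbach and W.~L. Wendland.
The construction of some efficient preconditioners in the boundary element method.
\emph{Adv. Comput. Math.}, 9:191--216, 1998.

\bibitem[SZ90]{SZ90}
L.~R. Scott and S.~Zhang.
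Finite element interpolation of nonsmooth functions satisfying boundary conditions.
\emph{Math. Comp.}, 54:483--493, 1990.

\bibitem[Ver13]{Ver13}
R.~Verf\"urth.
\emph{A Posteriori Error Estimation Techniques for Finite Element Methods}.
Oxford University Press, 2013.

\end{thebibliography}

\end{document}
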